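# A Maximum Principle for Nonsmooth Moving Sets without Large Jumps in Perimeter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of a contaminated set which spreads with unit speed inside an open region $V\subseteq\mathbb R^n$, while a volume $M$ can be cleaned per unit time. In the plane, optimal strategies are known to exist among sets of finite perimeter, but the maximum principle of Bressan, Marchini and Staicu requires the boundary to be a single $\mathcal C^{1,1}$ curve. We prove a maximum principle for optimal motions of finite perimeter, in normal form and with bounded multipliers, under one assumption: at each time, either the perimeter jumps by less than $M$, or the control is uniformly active on some small piece of the boundary. The adjoint equation holds in a weak sense and comes with a conservation law. Under the same assumption we treat the minimum time eradication problem up to the extinction time. If one only knows that each set $\Omega(t)$ has finite perimeter, a nontrivial but possibly abnormal version holds locally on an open dense set of times.

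## 1 Introduction

Let $\Omega(t)$ be the region occupied at time $t$ by an invasive population, which lives in an open set $V\subseteq\mathbb R^n$ and cannot cross its boundary. In the model of [5, 6, 7], the control is the speed $\beta$ at which the relative boundary of $\Omega(t)$ moves along its inner normal. Producing this speed takes the **effort**
$$E(\beta)\doteq\max\{1+\beta,\,0\} \tag{1.1}$$
per unit of boundary, and the **total effort** must satisfy
$$\mathcal E(t)\doteq\int_{\partial\Omega(t)\cap V}E(\beta)\,d\mathcal H^{n-1}\le M. \tag{1.2}$$
Thus an untreated front advances with unit speed, and $M>0$ is the volume that can be cleaned per unit time. We interpret (1.2) in the weak sense of [7, Definition 2.1], recalled in Section 2. Writing $|S|$ for Lebesgue measure, we consider two problems.

**(OSM) Optimal set motion.** *Given $\Omega_0\subseteq V$ and $T,\kappa_1,\kappa_2>0$, minimize*
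$$J(\Omega)\doteq\kappa_1\int_0^T|\Omega(t)|\,dt+\kappa_2|\Omega(T)| \tag{1.3}$$
*over the admissible motions starting from $\Omega_0$.*

**(MTP) Minimum time problem.** *Given $\Omega_0,\Omega_1\subseteq V$, minimize the time $T$ in which an admissible motion steers $\Omega_0$ to $\Omega_1$. Eradication corresponds to $\Omega_1=\emptyset$.*

For $n=2$, Bressan, Marchini and Staicu [7] proved the existence of optimal solutions among sets of finite perimeter in space-time. Their main result, [7, Theorem 6.1], is a maximum principle for (OSM). It assumes that $\partial\Omega(t)\cap V$ is one curve, with a $\mathcal C^{1,1}$ parameterization $x(t,\xi)$ whose trajectories $t\mapsto x(t,\xi)$ are perpendicular to the boundary. If $\omega$ is the curvature and $Y$ solves
$$Y_t=-\omega Y-\kappa_1,\qquad Y(T,\xi)=\kappa_2, \tag{1.4}$$
the conclusion is
$$\beta(t,\xi)>-1\quad\Longrightarrow\quad Y(t,\xi)=\max_{\xi'}Y(t,\xi'). \tag{1.5}$$
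The earlier conditions of Bressan, Chiri and Salehi [6] required $\mathcal C^2$ boundaries. The distance between these hypotheses and the class where minimizers exist is singled out as a major gap in [7] and in the survey [4, Section 5]. For convex initial sets in the whole plane, the optimal motion was found directly by Bianchini, Bressan and Chiri [3].

Our aim is a maximum principle which uses neither curvature nor perpendicular trajectories. We call a time *regular* if the perimeter jumps there by less than $M$, or if the control is uniformly active near one boundary point (Definition 2.2). For an arbitrary open set $V$, in any dimension $n\ge2$, we prove the following.

* If all times in $[a,T]$ are regular, an optimal solution of (OSM) satisfies the maximum principle on $[a,T]$, in normal form and with a bounded adjoint variable (Theorem 3.1). This covers every optimal motion whose volume and perimeter are finite and continuous in time, whatever its singularities or changes of topology.
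* Under the same assumption, the principle holds for time-optimal eradication, up to the extinction time (Theorem 6.1).
* If each $\Omega(t)$ has finite perimeter, the regular times form an open dense set. A nontrivial, possibly abnormal, maximum principle holds on each compact interval contained in it (Theorem 7.1).

The adjoint equation takes a weak form. For an embedded parameterization as in [7], with $x_\xi$ bounded, Theorem 3.1 gives back (1.4)–(1.5). We do not prove that all times are regular for every optimal motion, so the gap is narrowed but not closed.

The main difficulty is that (1.2) must be restored at almost every time after a perturbation, while a rough boundary may contain no controlled arc on which to adjust the speed. Instead, we slow down the whole motion and at the same time push it outward along a smooth field approximating the normal. The effort saved is proportional to $M$ minus the part of the perimeter which the field fails to detect. This is the origin of the threshold $M$.

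Section 2 introduces regular times, and Section 3 states the main theorem. Perturbations are constructed in Section 4, and the proof is completed in Section 5. Sections 6 and 7 deal with the minimum time problem and with local conditions. In Section 8 we compute the adjoint variable on smooth arcs. Section 9 lists what remains open.

Several of our tools are classical: inner variations of surface energies [1, 11], exact penalization [8], and the minimax theorem [10]. Deriving bounded multipliers from a pointwise constraint qualification and Gronwall's lemma is a familiar scheme for ODE control problems with mixed constraints; see for example [9]. The reading of $Y$ as a shadow price is taken from [7].

## 2 Admissible motions and regular times

Throughout, $n\ge2$ and $V\subseteq\mathbb R^n$ is open. The relative perimeter of a set $S$ is
$$P(S)\doteq\sup\Big\{\int_S\operatorname{div}Z\,dx\,;\ Z\in\mathcal C^1_c(V;\mathbb R^n),\ |Z|\le1\Big\}.$$
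We refer to [2, 11] for basic facts on BV functions.

A **motion** on $[0,T]$ is a bounded set $\Omega\subset\mathcal Q\doteq\,]0,T[\,\times V$ with finite perimeter in $\mathbb R^{1+n}$. Its slices have one-sided $\mathbf L^1$ limits $\Omega(t\pm)$, which differ for at most countably many times. We set $\Omega(t)\doteq\Omega(t+)$ for $t<T$, $\Omega(T)\doteq\Omega(T-)$, and
$$p(t)\doteq P(\Omega(t)).$$
For $u={\bf 1}_\Omega$ we write, as measures on $\mathcal Q$,
$$\sigma\doteq|D_xu|,\qquad D_xu={\bf n}\,\sigma,\qquad -D_tu=\beta\,\sigma+\gamma,\qquad\gamma\perp\sigma. \tag{2.1}$$
By slicing, $\sigma=dt\otimes\sigma_t$, where $\sigma_t$ is $\mathcal H^{n-1}$ restricted to the reduced boundary $\partial^*\Omega(t)\cap V$, and ${\bf n}(t,\cdot)$ is the inner normal. In particular $p\in\mathbf L^1$, and for a.e. $t$
$$\int Z\cdot{\bf n}\,d\sigma_t=-\int_{\Omega(t)}\operatorname{div}Z\,dx\qquad\text{for all }Z\in\mathcal C^1_c(V;\mathbb R^n). \tag{2.2}$$
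The function $\beta\in\mathbf L^1(\sigma)$ is the inward speed, while $\gamma$ accounts for motion with infinite speed. The **effort measure** is
$$\mu\doteq\big(|D_xu|-D_tu\big)^+=E(\beta)\,\sigma+\gamma^+. \tag{2.3}$$

**Definition 2.1** ([7]). A motion is **admissible** if $\mu(\,]t_1,t_2[\,\times V)\le M(t_2-t_1)$ whenever $0\le t_1<t_2\le T$.

In this case $\mu=dt\otimes\mu_t$ and $\gamma^+=dt\otimes\gamma^+_t$, with $\mathcal E(t)\doteq\mu_t(V)\le M$. Since $\sigma-D_tu\le\mu$, we also have
$$\Omega(t-)\subseteq\Omega(t+),\qquad|\Omega(t_2-)|-|\Omega(t_1+)|\ge\int_{t_1}^{t_2}(p(t)-M)\,dt. \tag{2.4}$$

Let $I$ be an open interval and $B\subseteq V$ an open ball. We say that the control is **uniformly active** on $I\times B$ if, for some $\delta>0$, one has $D_tu\le(1-\delta)\sigma$ on $(I\times B)\cap\mathcal Q$. This means that $\beta\ge-1+\delta$ and $\gamma\ge0$ there. By (2.4), the map $t\mapsto\Omega(t)\cap B$ is then $\mathbf L^1$-continuous on $I\cap[0,T]$.

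**Definition 2.2.** A time $\tau\in[0,T]$ is **regular** for an admissible motion if at least one of the following conditions holds.

**(R1)** *The perimeter jumps by less than $M$. Namely, for both signs (one sign if $\tau=0$ or $\tau=T$),*
$$\operatorname*{ess\,limsup}_{t\to\tau\pm}\,p(t)<P(\Omega(\tau\pm))+M.$$

**(R2)** *The control is uniformly active on some cylinder $I\times B$ with $\tau\in I$ and $0<|\Omega(\tau)\cap B|<|B|$.*

The strict inequality in (R1) makes the left-hand side finite, and by lower semicontinuity $P(\Omega(\tau\pm))$ is then finite as well. Condition (R2) puts no restriction on the motion outside $B$.

In the construction of multipliers, regularity is used only through the next lemma.

**Lemma 2.1.** *Assume that all times in $[a,b]$ are regular. Then there exist a partition of $[a,b]$ into intervals $I_1,\dots,I_m$, numbers $\chi_j\in\{0,1\}$, fields $Z_j\in\mathcal C^1_c(V;\mathbb R^n)$ with $|Z_j|\le1$, and constants $c,\delta>0$, with the following property. For a.e. $t\in I_j$, the function $q_j\doteq\chi_j+Z_j\cdot{\bf n}$ satisfies*
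$$\int q_j\,d\sigma_t\le\chi_jM-c,\qquad\beta\ge-1+\delta\quad\sigma_t\text{-a.e. on }\{q_j<0\}. \tag{2.5}$$

**Proof. 1.** Let $\tau$ satisfy (R1). For every $\eta>0$ there is a single field $Z\in\mathcal C^1_c(V;\mathbb R^n)$, with $|Z|\le1$, such that
$$\int_{\Omega(\tau\pm)}\operatorname{div}Z\,dx>P(\Omega(\tau\pm))-\eta .$$
For $\tau\in\{0,T\}$ this is the definition of $P$. Otherwise the two sets are nested. By the coarea formula, the total variation of ${\bf 1}_{\Omega(\tau-)}+{\bf 1}_{\Omega(\tau+)}$ in $V$ is the sum of their perimeters, and we choose $Z$ nearly optimal for this function.

Taking $\eta$ small and using (2.2), we find $c>0$ such that, for a.e. $t$ near $\tau$,
$$\int(1+Z\cdot{\bf n})\,d\sigma_t=p(t)-\int_{\Omega(t)}\operatorname{div}Z\,dx\le M-c. \tag{2.6}$$
Since $1+Z\cdot{\bf n}\ge0$, this gives (2.5) with $\chi=1$.

**2.** Let $\tau$ satisfy (R2). Since ${\bf 1}_{\Omega(\tau)}$ is not constant on $B$, there is $Z\in\mathcal C^1_c(B;\mathbb R^n)$ with $|Z|\le1$ and $\int_{\Omega(\tau)}\operatorname{div}Z\,dx>0$. By continuity and (2.2), condition (2.5) holds near $\tau$ with $\chi=0$.

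**3.** Finitely many of these neighborhoods cover $[a,b]$. We take a subordinate partition and the smallest constants $c,\delta$. ∎

**Proposition 2.1.** *Let $\Omega$ be an admissible motion.*

*(i) The set of regular times is relatively open in $[0,T]$.*

*(ii) If $p(t)<\infty$ for all but countably many $t$, this set is dense.*

*(iii) If $V$ is connected and $t\mapsto|\Omega(t)|$ is nonincreasing, every $\tau$ with $0<|\Omega(\tau)|<|V|$ is regular.*

**Proof. 1.** Condition (R2) is open, by the continuity of $|\Omega(t)\cap B|$. If $\tau$ satisfies (R1), then (2.6) yields $\operatorname{ess\,limsup}_{t\to\tau'\pm}p(t)\le P(\Omega(\tau'\pm))+M-c$ for all $\tau'$ near $\tau$. This proves (i).

**2.** The function $\underline p(t)\doteq\min\{P(\Omega(t-)),P(\Omega(t+))\}$ is lower semicontinuous on $]0,T[$ and equals $p$ a.e. Any compact subinterval is covered by the closed sets $\{\underline p\le k\}$, $k\ge1$, together with countably many points. By Baire's theorem, it contains an open interval $I$ with $S\doteq\sup_I\underline p<\infty$. Every $\tau\in I$ with $\underline p(\tau)>S-M$ satisfies (R1). This proves (ii).

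**3.** If the volume is nonincreasing, (2.4) implies $\Omega(t-)=\Omega(t+)$ and $p\le M$ a.e. Since $V$ is connected, $P(\Omega(\tau))>0$. Hence (R1) holds. ∎

## 3 Necessary conditions for nonsmooth motions

We begin with a formal motivation. Suppose that effort can be bought at time $t$ at the price $\lambda(t)$. The speed $\beta$ then costs
$$\lambda E(\beta)=\max_{0\le Y\le\lambda}Y(1+\beta).$$
A maximizer equals $\lambda$ where the control is active, and is undetermined where $\beta=-1$.

Now move each point $(t,x)$ to $(t+\varepsilon\zeta(t),\,x+\varepsilon X(t,x))$. To first order, the element of effort $E(\beta)\,d\sigma$ becomes $(1+\varepsilon\operatorname{div}X)\,E(\beta+\varepsilon w)\,d\sigma$, where
$$w\doteq\dot\zeta+X_t\cdot{\bf n}-{\bf n}\cdot DX\,{\bf n}. \tag{3.1}$$
Here $D$ and $\operatorname{div}$ act on the space variables. No derivative of ${\bf n}$ appears, so the stationarity of the total cost can be expressed for any set of finite perimeter.

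Call $\mathcal X$ the family of fields in $\mathcal C^1_c(\mathbb R^n;\mathbb R^n)$ whose flow maps $V$ onto itself. It contains $\mathcal C^1_c(V;\mathbb R^n)$ and, when $\partial V$ is smooth, all fields tangent to $\partial V$. A **test field** on $[a,b]$ is a finite sum
$$X(t,x)=\sum_{i=1}^Nc_i(t)X_i(x),\qquad X_i\in\mathcal X,\quad c_i\text{ Lipschitz},\quad c_i(a)=0. \tag{3.2}$$
Once an interval $[a,b]\subseteq[0,T]$ with $a<b$ is fixed, all space-time integrals are taken over $]a,b[\,\times V$.

**Definition 3.1.** Let $\kappa\ge0$. Two functions $\lambda\in\mathbf L^\infty(a,b)$, $\lambda\ge0$, and $Y\in\mathbf L^\infty(\sigma)$ form an **adjoint pair** on $[a,b]$, with coefficient $\kappa$, if the following conditions hold.

**(P1) Maximum condition.** One has $\lambda(M-\mathcal E)=0$ for a.e. $t$. Moreover, $\sigma$-a.e.,
$$0\le Y\le\lambda(t),\qquad Y=\lambda(t)\ \text{ where }\beta>-1,\qquad Y=0\ \text{ where }\beta<-1 .$$

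**(P2) Adjoint equation.** For every test field with $X(b,\cdot)=0$,
$$\mathcal B(X)\doteq\int Y\,(X_t\cdot{\bf n}-{\bf n}\cdot DX\,{\bf n})\,d\sigma+\int\lambda\operatorname{div}X\,d\mu+\kappa\int_a^b\!\!\int_{\Omega(t)}\operatorname{div}X\,dx\,dt=0 .$$

**(P3) Conservation law.** For some constant $H$ and a.e. $t$,
$$M\lambda(t)-\int Y\,d\sigma_t-\kappa\,|\Omega(t)|=H .$$

The pair is **nontrivial** unless $\kappa=0$ and $\lambda\equiv0$.

**Theorem 3.1.** *Let $\Omega$ be an optimal solution of (OSM), let $0\le a<T$, and assume that all times in $[a,T]$ are regular. Then there is an adjoint pair $(\lambda,Y)$ on $[a,T]$, with $\kappa=\kappa_1$, which satisfies the terminal condition*
$$\mathcal B(X)+\kappa_2\int_{\Omega(T)}\operatorname{div}X(T,x)\,dx=0\qquad\text{for every test field }X. \tag{3.3}$$
*Moreover, $\lambda(t)>0$ and $\mathcal E(t)=M$ for a.e. $t\in[a,T]$ such that $p(t)>0$.*

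By (R1) and Proposition 2.1(iii), the hypothesis can often be read off two scalar functions.

**Corollary 3.1.** *An optimal solution of (OSM) satisfies the conclusions of Theorem 3.1 in each of the following cases.*

*(i) The functions $|\Omega(t)|$ and $p(t)$ are finite and continuous on $[0,T]$.*

*(ii) The set $V$ is connected, $|\Omega(t)|$ is nonincreasing, $|\Omega(a)|<|V|$ and $|\Omega(T)|>0$.*

## 4 Construction of admissible perturbations

Fix an admissible motion $\Omega$ and an interval $[a,b]$. A **variation** is a pair $v=(\zeta,X)$, where $X$ is a test field and $\zeta$ is a Lipschitz function with $\zeta(a)=0$. Variations form a vector space $\mathcal V$. We write $w_v$ for the bounded function (3.1). For $\eta\ge0$, define
$$G_\eta[v](t)\doteq\int E(\beta+w_v+\eta)\,d\sigma_t+\gamma^+_t(V)+\int\operatorname{div}X\,d\mu_t-M\big(1+\dot\zeta(t)\big). \tag{4.1}$$
This is integrable in $t$, convex in $v$, and nondecreasing in $\eta$. Setting $G\doteq G_0$, we have $G[0]=\mathcal E-M\le0$.

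We call $v$ **feasible** if $G_\eta[v]\le-\eta$ a.e., for some $\eta>0$. Feasible variations form a convex set. For $v_0\doteq(t-a,0)$ one has $G_\eta[v-\eta v_0]=G[v]+M\eta$. Therefore
$$\operatorname{ess\,sup}G[v]<0\quad\Longrightarrow\quad v-\eta v_0\text{ is feasible for all small }\eta>0. \tag{4.2}$$

Given $v$, write $X$ as in (3.2) with linearly independent $X_i$. Extend $\zeta$ and the $c_i$ continuously, by constants, outside $[a,b]$. Denoting flows by exponentials, set
$$s(t)\doteq t+\varepsilon\zeta(t),\qquad\varphi(t,\cdot)\doteq e^{\varepsilon c_1(t)X_1}\circ\cdots\circ e^{\varepsilon c_N(t)X_N},\qquad\Phi(t,x)\doteq(s(t),\varphi(t,x)).$$
For small $\varepsilon>0$, $\Phi$ is a bi-Lipschitz map of $\mathbb R^{1+n}$. It takes $\mathcal Q$ onto $]0,T^\varepsilon[\,\times V$, where $T^\varepsilon\doteq T+\varepsilon\zeta(b)$. Hence $\Omega^\varepsilon\doteq\Phi(\Omega)$ is a motion on $[0,T^\varepsilon]$, with
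$$\Omega^\varepsilon(0)=\Omega(0),\qquad\Omega^\varepsilon(T^\varepsilon)=\varphi(b,\Omega(T)). \tag{4.3}$$
If $X(b,\cdot)=0$, then all $c_i(b)$ vanish and $\varphi(b,\cdot)$ is the identity.

**Lemma 4.1.** *Let $v$ be feasible, and assume that $b=T$ or $X(b,\cdot)=0$. Then $\Omega^\varepsilon$ is admissible for all small $\varepsilon>0$.*

**Proof. 1.** Let $A\doteq D\varphi$. The variational equations of the flows and the uniform continuity of the $DX_i$ give
$$A=I+\varepsilon DX+o(\varepsilon),\qquad\det A=1+\varepsilon\operatorname{div}X+o(\varepsilon),\qquad\varphi_t=\varepsilon X_t+o(\varepsilon), \tag{4.4}$$
uniformly for all $x$ and a.e. $t$. The space-time gradient of $u^\varepsilon\doteq u\circ\Phi^{-1}$ is the push-forward
$$(D_tu^\varepsilon,D_xu^\varepsilon)=\Phi_\#\Big[\det A\,\big(D_tu-\varphi_t\cdot A^{-\top}D_xu,\ \ \dot s\,A^{-\top}D_xu\big)\Big]. \tag{4.5}$$

Indeed, if $\zeta$ and the $c_i$ are $\mathcal C^1$, this follows from the chain rule after mollifying $u$. In general, we approximate these coefficients uniformly by $\mathcal C^1$ functions whose derivatives converge boundedly a.e. In (4.5) the derivatives multiply only $D_xu$, and $|D_xu|$ does not charge null sets of times. We can thus pass to the limit by dominated convergence.

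**2.** Since $\Phi$ is injective, the effort measure of $\Omega^\varepsilon$ is $\Phi_\#\widetilde\mu$, where
$$\widetilde\mu\doteq\det A\,\big[(\beta+\rho)^+\sigma+\gamma^+\big],\qquad\rho\doteq\dot s\,|A^{-\top}{\bf n}|+\varphi_t\cdot A^{-\top}{\bf n}.$$
We must show that $\widetilde\mu_t(V)\le M\dot s(t)$ for a.e. $t$. For $t\in[0,T]\setminus[a,b]$ this is clear, since there $\Phi$ is a translation in time.

**3.** Choose $\eta>0$ with $G_\eta[v]\le-\eta$. By (4.4), for small $\varepsilon$ we have
$$\rho=1+\varepsilon w_v+o(\varepsilon)\le1+\varepsilon(w_v+\eta)$$
on $[a,b]$. Since $E$ is nondecreasing and convex,
$$\widetilde\mu\le\det A\,\big[(1-\varepsilon)\mu+\varepsilon\mu'\big],\qquad\mu'\doteq E(\beta+w_v+\eta)\,\sigma+\gamma^+ .$$
By feasibility, the masses $\mu'_t(V)$ are uniformly bounded. Hence, uniformly for a.e. $t\in[a,b]$,
$$\begin{aligned}\widetilde\mu_t(V)&\le(1-\varepsilon)\mathcal E(t)+\varepsilon\mu'_t(V)+\varepsilon\int\operatorname{div}X\,d\mu_t+o(\varepsilon)\\&\le(1-\varepsilon)M+\varepsilon\big[M(1+\dot\zeta)-\eta\big]+o(\varepsilon)\;=\;M\dot s(t)-\varepsilon\eta+o(\varepsilon).\end{aligned}$$
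This proves the lemma. ∎

The next lemma removes a small excess of effort $f$ by a correction whose size is controlled by the $\mathbf L^1$ norm of $f$. This estimate will make the multipliers bounded.

**Lemma 4.2.** *Assume that all times in $[a,b]$ are regular, and let $Z_j,\delta$ be as in Lemma 2.1. There is a constant $C$ with the following property. For each nonnegative $f\in\mathbf L^\infty(a,b)$ there is a variation $v_f=(\zeta_f,\sum_jh_jZ_j)$ such that*
$$\|\dot\zeta_f\|_{\mathbf L^1}+\sum_j\|\dot h_j\|_{\mathbf L^1}\le C\|f\|_{\mathbf L^1}, \tag{4.6}$$
$$G[v+v_f]\le G[v]-f\qquad\text{whenever }\ \|w_v\|_{\mathbf L^\infty}+C\|f\|_{\mathbf L^\infty}\le\delta. \tag{4.7}$$

**Proof. 1.** Let $L$ bound the operator norms of all the $DZ_j$, and let $h$ solve
$$c\,\dot h=(n+1)ML\,h+f,\qquad h(a)=0. \tag{4.8}$$
Then $h,\dot h\ge0$, and $\|\dot h\|_{\mathbf L^r}\le C\|f\|_{\mathbf L^r}$ for $r=1,\infty$. Define
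$$h_j(t)\doteq\int_{[a,t]\cap I_j}\dot h\,dt',\qquad\zeta_f(t)\doteq\sum_j\chi_jh_j(t)-L\int_a^th\,dt',\qquad X_f\doteq\sum_jh_jZ_j .$$
After enlarging $C$, we obtain (4.6).

**2.** Since $\sum_jh_j=h$, we have $\|DX_f\|\le Lh$ and $|\operatorname{div}X_f|\le nLh$. For a.e. $t\in I_j$, it follows that
$$w_{v_f}=\dot h\,q_j-Lh-{\bf n}\cdot DX_f\,{\bf n}\le\dot h\,q_j .$$
Consequently
$$E(\beta+w_v+w_{v_f})\le E(\beta+w_v+\dot hq_j)\le E(\beta+w_v)+\dot h\,q_j .$$
Where $q_j\ge0$, the last inequality holds because $E$ is 1-Lipschitz. Where $q_j<0$, we have $q_j\ge-1$ and $\beta\ge-1+\delta$. By the smallness condition in (4.7), both arguments of $E$ then lie in $[-1,\infty[$, where $E$ is affine with slope one.

Integrating, and using (2.5) and (4.8), we conclude that
$$G[v+v_f]-G[v]\le\dot h(\chi_jM-c)+nMLh-M(\chi_j\dot h-Lh)=-f.\qquad∎$$

## 5 Proof of Theorem 3.1

We first prove a multiplier rule and a nondegeneracy lemma. Both will be used again in Sections 6 and 7.

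**Lemma 5.1.** *Assume that all times in $[a,b]$ are regular. Let $\mathcal W\subseteq\mathcal V$ be a subspace containing all variations of the form $(\zeta,\sum_jc_jZ_j)$. Let $\mathcal T:\mathcal W\to\mathbb R^d$ be linear and satisfy, for some constant $C'$,*
$$\Big|\mathcal T\Big(\zeta,\sum_jc_jZ_j\Big)\Big|\le C'\Big(\|\dot\zeta\|_{\mathbf L^1}+\sum_j\|\dot c_j\|_{\mathbf L^1}\Big). \tag{5.1}$$
*Let $\mathcal N\subset\mathbb R^d$ be a nonempty convex cone such that $\mathcal Tv\notin\mathcal N$ for every feasible $v\in\mathcal W$.*

*Then there exist a vector $\ell\neq0$, with $\ell\cdot y\le0$ for all $y\in\mathcal N$, and bounded functions $\lambda\ge0$ and $Y$ satisfying (P1), such that*
$$\ell\cdot\mathcal Tv+\int Yw_v\,d\sigma+\int\lambda\operatorname{div}X\,d\mu-M\int_a^b\lambda\dot\zeta\,dt=0\qquad\text{for all }v\in\mathcal W. \tag{5.2}$$

**Proof. 1.** Feasible variations exist in $\mathcal W$: apply (4.7) with $v=0$ and a small constant $f>0$, and then (4.2). Their image under $\mathcal T$ is a convex set disjoint from the cone $\mathcal N$. By separation in $\mathbb R^d$, there is $\ell\ne0$, nonpositive on $\mathcal N$, such that $\Lambda\doteq\ell\cdot\mathcal T$ is nonnegative on all feasible $v\in\mathcal W$. Letting $\eta\to0$ in (4.2), we obtain
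$$v\in\mathcal W,\quad\operatorname{ess\,sup}G[v]<0\quad\Longrightarrow\quad\Lambda(v)\ge0. \tag{5.3}$$

**2.** By (4.6) and (5.1), there is $C_0>0$ such that $|\Lambda(v_f)|\le C_0\|f\|_{\mathbf L^1}$. We claim that
$$\Lambda(v)+C_0\int_a^bG[v]^+\,dt\ge0\qquad\text{for all }v\in\mathcal W. \tag{5.4}$$

Assume first that $G[v]$ is bounded. For small $\theta,\eta>0$, set $f\doteq\theta G[v]^++\eta$. Convexity and $G[0]\le0$ give $G[\theta v]\le\theta G[v]$. Hence (4.7) yields $G[\theta v+v_f]\le-\eta$. By (5.3),
$$0\le\theta\Lambda(v)+C_0\Big(\theta\int_a^bG[v]^+dt+\eta(b-a)\Big).$$
Letting $\eta\to0$ and dividing by $\theta$, we obtain (5.4).

For a general $v$, set $v_k\doteq v-(\zeta_k,0)$, where $\zeta_k(a)=0$ and $\dot\zeta_k=\|w_v\|_{\mathbf L^\infty}{\bf 1}_{\{p>k\}}$. Then $w_{v_k}\le0$ at the times when $p>k$, so $G[v_k]$ is bounded. Moreover,
$$|G[v_k]-G[v]|\le(p+M)\dot\zeta_k\to0\quad\text{in }\mathbf L^1,$$
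and $\Lambda(v_k)\to\Lambda(v)$ by (5.1). Thus (5.4) passes to the limit.

**3.** Consider the set
$$\mathcal K\doteq\big\{(\lambda,Y)\in\mathbf L^\infty(a,b)\times\mathbf L^\infty(\sigma)\,;\ 0\le\lambda\le C_0\text{ a.e.},\ \ 0\le Y\le\lambda\ \ \sigma\text{-a.e.}\big\}.$$
It is convex and weak-$*$ compact, because $\sigma$ has an absolutely continuous time marginal. Define
$$F(v;\lambda,Y)\doteq\Lambda(v)+\int Y(1+\beta+w_v)\,d\sigma+\int\lambda\,d\gamma^++\int\lambda\operatorname{div}X\,d\mu-M\int_a^b\lambda(1+\dot\zeta)\,dt .$$
Maximizing first over $Y$ and then over $\lambda$, we see that $\max_{\mathcal K}F(v;\cdot)$ is the left-hand side of (5.4).

The minimax theorem [10] allows one to exchange a maximum over a compact convex set with an infimum over any convex set, for a function which is concave and upper semicontinuous in the first variable and convex in the second. Here $F$ is affine and weak-$*$ continuous in $(\lambda,Y)$, and affine in $v$. Hence a single pair $(\lambda,Y)\in\mathcal K$ satisfies $F(v;\lambda,Y)\ge0$ for all $v\in\mathcal W$.

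**4.** A nonnegative affine function on a vector space has zero linear part. This is (5.2). In addition,
$$0\le F(0;\lambda,Y)=-\int\big[\lambda E(\beta)-Y(1+\beta)\big]\,d\sigma-\int_a^b\lambda(M-\mathcal E)\,dt .$$
Both integrands are nonnegative, so they vanish a.e. This proves (P1). ∎

Given an adjoint pair and a field $Z\in\mathcal C^1_c(V;\mathbb R^n)$, set
$$g_Z(t)\doteq\int Y\,Z\cdot{\bf n}\,d\sigma_t .$$
Testing (P2) with products of $Z$ and a function of time, we see that $g_Z$ has an absolutely continuous representative on $[a,b]$, with
$$\dot g_Z=-\int Y\,{\bf n}\cdot DZ\,{\bf n}\,d\sigma_t+\lambda\int\operatorname{div}Z\,d\mu_t+\kappa\int_{\Omega(t)}\operatorname{div}Z\,dx. \tag{5.5}$$

**Lemma 5.2.** *Let $(\lambda,Y)$ be an adjoint pair on an interval $[a,b]$ of regular times.*

*(i) If $\kappa=0$, $H\le0$, and $g_{Z_1},\dots,g_{Z_m}$ vanish at a common time, then $\lambda\equiv0$.*

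*(ii) If the pair is nontrivial, then $\lambda>0$ and $\mathcal E=M$ a.e. on $\{p>0\}\cap[a,b]$.*

**Proof. 1.** By (P1) and (2.5), one has $(\lambda-Y)q_j\ge0$ for a.e. $t\in I_j$. Integrating, we find
$$\chi_j\int Y\,d\sigma_t+g_{Z_j}\le\lambda\,(\chi_jM-c).$$
Under the assumptions in (i), the conservation law now gives
$$c\lambda\le\chi_jH-g_{Z_j}\le g\doteq\sum_i|g_{Z_i}|.$$
By (5.5), $|\dot g|\le C(p+M)\lambda\le Cc^{-1}(p+M)\,g$ for some constant $C$. Since $p\in\mathbf L^1$ and $g$ vanishes at one time, Gronwall's lemma yields $g\equiv0$. Hence $\lambda\equiv0$.

**2.** Assume that $S\doteq\{\lambda=0\}$ has positive measure. For each $Z$ we have $g_Z=0$ a.e. on $S$, and therefore $\dot g_Z=0$ a.e. on $S$.

If $\kappa=0$, then (P3) gives $H=0$, and by (i) the pair is trivial. If $\kappa>0$, then (5.5) gives $\int_{\Omega(t)}\operatorname{div}Z\,dx=0$ a.e. on $S$. Letting $Z$ range over a countable dense family, we obtain $p=0$ a.e. on $S$. The statement on $\mathcal E$ follows from (P1). ∎

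**Proof of Theorem 3.1. 1.** Take $b=T$ and define
$$J'(v)\doteq\kappa_1\int_a^T\!\!\int_{\Omega(t)}(\dot\zeta+\operatorname{div}X)\,dx\,dt+\kappa_2\int_{\Omega(T)}\operatorname{div}X(T,x)\,dx+\kappa_2M\zeta(T).$$
Let $v$ be feasible, with $\zeta(T)\ge0$. By Lemma 4.1, the restriction of $\Omega^\varepsilon$ to $[0,T]$ is a competitor for (OSM). The Jacobian of $\Phi$ is $\dot s\det A$, and (2.4) gives
$$|\Omega^\varepsilon(T-)|\le|\Omega^\varepsilon(T^\varepsilon)|+\varepsilon M\zeta(T).$$
By (4.3)–(4.4), the cost of this competitor is at most $J(\Omega)+\varepsilon J'(v)+o(\varepsilon)$. Optimality thus implies $J'(v)\ge0$.

**2.** We apply Lemma 5.1 with
$$\mathcal W=\mathcal V,\qquad\mathcal Tv=(J'(v),\zeta(T)),\qquad\mathcal N=\{(y_0,y_1)\,;\ y_0<0,\ y_1\ge0\}.$$
The bound (5.1) holds because $\Omega$ is bounded. We obtain $\ell=(\lambda_0,-\lambda_1)\ne0$ with $\lambda_0,\lambda_1\ge0$. Taking $\zeta=0$, and then $X=0$, in (5.2), we see that $(\lambda,Y)$ is an adjoint pair with
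$$\kappa=\lambda_0\kappa_1,\qquad H=\lambda_0\kappa_2M-\lambda_1 .$$
Moreover, (3.3) holds with $\lambda_0\kappa_2$ in place of $\kappa_2$.

**3.** Suppose that $\lambda_0=0$. Then $\kappa=0$ and $H=-\lambda_1<0$. The terminal condition and (5.5) give $g_Z(T)=0$ for every $Z$. By Lemma 5.2(i), $\lambda\equiv0$. Hence $Y\equiv0$ and $H=0$, a contradiction.

We can therefore divide all multipliers by $\lambda_0$. The last assertion of the theorem follows from Lemma 5.2(ii). ∎

## 6 Eradication in minimum time

The conditions in [7, Theorem 9.1] stop at a time $T_1<T$, at which the control must be uniformly active along the entire boundary. The present argument needs no such time.

**Theorem 6.1.** *Let $\Omega$ be an optimal solution of (MTP) with $\Omega_1=\emptyset$, let $0\le a<T$, and assume that all times in $[a,T]$ are regular. Then there is an adjoint pair on $[a,T]$, with $\kappa=0$, such that $\mathcal B(X)=0$ for every test field and*
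$$M\lambda(t)=1+\int Y\,d\sigma_t\qquad\text{for a.e. }t\in[a,T]. \tag{6.1}$$
*In particular, for a.e. $t\in[a,T]$,*
$$\lambda(t)\ge\frac1M,\qquad\mathcal E(t)=M,\qquad\sigma_t(\{\beta>-1\})\le M-\frac1{\|\lambda\|_{\mathbf L^\infty}}. \tag{6.2}$$

**Proof.** If $v$ is feasible, then by Lemma 4.1 and (4.3) the motion $\Omega^\varepsilon$ is admissible and reaches the empty set at time $T+\varepsilon\zeta(T)$. Hence $\zeta(T)\ge0$.

We apply Lemma 5.1 with $\mathcal W=\mathcal V$, $\mathcal Tv=\zeta(T)$ and $\mathcal N=\,]-\infty,0[$. Here $\ell>0$, and we normalize $\ell=1$. The choices $\zeta=0$ and $X=0$ in (5.2) yield $\mathcal B(X)=0$ and (6.1). The bounds (6.2) follow from (6.1) and (P1). ∎

**Example 6.1.** Let $V=\mathbb R^2$, and let $\Omega(t)$ be a disc of radius $r(t)<M/2\pi$, shrinking according to $\dot r=1-M/(2\pi r)$. The whole boundary is controlled, so (6.1) gives $Y=\lambda=(M-2\pi r)^{-1}$. This function solves $\dot Y=-Y/r$, and it stays bounded although the curvature blows up at the extinction time.

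## 7 Optimality conditions local in time

If irregular times are present, we can still perturb the motion between them. In this case the multiplier of the cost may vanish.

**Theorem 7.1.** *Let $\Omega$ be an optimal solution of (OSM), or of (MTP) with any target. On every compact interval $[a,b]$ of regular times there is a nontrivial adjoint pair. For (OSM) one has $\kappa\in\{0,\kappa_1\}$. For (MTP) one has $\kappa=0$ and $H\in\{0,1\}$. In both cases, $\lambda>0$ and $\mathcal E=M$ a.e. on $\{p>0\}\cap[a,b]$.*

*If $p(t)<\infty$ for all but countably many $t$, the interiors of these intervals cover an open dense subset of $[0,T]$.*

**Proof. 1.** Let $\mathcal Z$ be the finite-dimensional space spanned by $Z_1,\dots,Z_m$, and set $\mathcal W\doteq\{v\in\mathcal V\,;\ X(b,\cdot)\in\mathcal Z\}$. For (OSM) and (MTP) respectively, define
$$\mathcal Tv\doteq\Big(\kappa_1\int_a^b\!\!\int_{\Omega(t)}(\dot\zeta+\operatorname{div}X)\,dx\,dt,\ \ \zeta(b),\ \ X(b,\cdot)\Big),\qquad\mathcal Tv\doteq\big(\zeta(b),\ X(b,\cdot)\big).$$
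Let $\mathcal N$ consist of the vectors whose first component is negative and whose other components vanish.

If a feasible $v$ satisfied $\mathcal Tv\in\mathcal N$, then $\Omega^\varepsilon$ would be admissible, with the same initial and terminal sets as $\Omega$. For (OSM) it would have the same duration and a lower cost, and for (MTP) a shorter duration. This is impossible, so Lemma 5.1 applies.

**2.** Normalize the first component of $\ell$ to be $\lambda_0\in\{0,1\}$. By (5.2), $(\lambda,Y)$ is an adjoint pair. For (OSM) it has $\kappa=\lambda_0\kappa_1$, and for (MTP) it has $\kappa=0$, $H=\lambda_0$.

If the pair were trivial, then $\lambda_0=0$, and (5.2) would give $\ell\cdot\mathcal T=0$ on $\mathcal W$. The components of $\mathcal T$ after the first define a surjective map, so $\ell=0$, a contradiction. The remaining statements follow from Lemma 5.2(ii) and Proposition 2.1. ∎

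In [7, Remark 6.2], controlled arcs are shown to have a common constant curvature, assuming that the whole boundary is $\mathcal C^{1,1}$. In the next result, smoothness is part of the conclusion, and no assumption on regular times is made.

**Corollary 7.1.** *Let $\Omega$ be any optimal solution of (OSM) or (MTP). Let $\mathcal O$ be the union of the cylinders on which the control is uniformly active, and call $\mathcal O(t)$ its slices. Then, for a.e. $t$, the set $\partial^*\Omega(t)\cap\mathcal O(t)$ is either empty or a smooth hypersurface with constant mean curvature, the same on all its components.*

**Proof. 1.** Cover $\mathcal O$ by countably many such cylinders. Cover the regular times by countably many non-overlapping compact intervals of regular times, and on each of them choose a pair as in Theorem 7.1.

Fix one cylinder $I\times B$. We only need to consider the open set of times $t\in I$ at which $0<|\Omega(t)\cap B|<|B|$. These times are regular by (R2), and $\lambda>0$ at almost all of them.

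**2.** On $I\times B$ we have $Y=\lambda$ and $\mu=\sigma-D_tu$. For $Z\in\mathcal C^1_c(B;\mathbb R^n)$, the function $m_Z(t)\doteq\int_{\Omega(t)}\operatorname{div}Z\,dx$ is therefore absolutely continuous, and
$$\dot m_Z=\int\operatorname{div}Z\,d(\sigma_t-\mu_t),\qquad g_Z=-\lambda m_Z .$$
Near each of the times considered we can choose $Z$ with $m_Z\ne0$. Hence $\lambda$ is locally absolutely continuous there. Inserting these identities in (5.5), we obtain
$$\int(\operatorname{div}Z-{\bf n}\cdot DZ\,{\bf n})\,d\sigma_t=\omega(t)\int_{\Omega(t)}\operatorname{div}Z\,dx,\qquad\omega(t)\doteq-\frac{\dot\lambda(t)+\kappa}{\lambda(t)}.$$
By separability, for a.e. $t$ this holds for all $Z$ at once. Notice that $\omega(t)$ does not depend on the cylinder.

**3.** Thus $\Omega(t)$ has constant distributional mean curvature in $B$. By Allard's theorem [1], the support of an integral varifold with bounded mean curvature is a $\mathcal C^{1,\alpha}$ hypersurface near each point of density one. This applies at every point of the reduced boundary. Elliptic regularity then gives smoothness. ∎

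## 8 The adjoint variable on smooth arcs

Let $n=2$, and let $(\lambda,Y)$ be as in Theorem 3.1. Assume that, inside a relatively open set $U\subseteq\,]a,T]\times V$, the moving boundary is the image of an embedding $(t,\xi)\mapsto(t,x(t,\xi))$. We require that this map be locally $\mathcal C^{1,1}$ on a relatively open subset of $]a,T]\times\mathbb R$, with
$$x_\xi\ne0,\qquad{\bf t}\doteq\frac{x_\xi}{|x_\xi|},\qquad{\bf n}={\bf t}^\perp,\qquad x_t=\beta\,{\bf n}. \tag{8.1}$$
The curvature $\omega$ is defined a.e. by ${\bf t}_\xi=\omega|x_\xi|\,{\bf n}$. No smoothness is required outside $U$.

**Proposition 8.1.** *In the above setting, for a.e. $\xi$ the function $t\mapsto Y(t,x(t,\xi))$ has a locally Lipschitz representative which solves $Y_t=-\omega Y-\kappa_1$. It equals $\kappa_2$ at $t=T$ if the trajectory reaches that time within $U$.*

**Proof. 1.** By density, (3.3) holds for every $\mathcal C^1$ field $X$ with compact support in $U$. Along the boundary, set $\alpha\doteq X\cdot x_\xi^\perp$ and $\psi\doteq X\cdot{\bf t}$. From $x_{t\xi}=\beta_\xi{\bf n}-\beta\omega x_\xi$ we obtain, a.e.,
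$$\alpha_t=(X_t+\beta\,DX\,{\bf n})\cdot{\bf n}\,|x_\xi|-\beta_\xi\psi-\beta\omega\alpha,\qquad\psi_\xi={\bf t}\cdot DX\,{\bf t}\,|x_\xi|+\omega\alpha .$$
Therefore
$$\big[X_t\cdot{\bf n}-{\bf n}\cdot DX\,{\bf n}+(1+\beta)\operatorname{div}X\big]\,|x_\xi|=\alpha_t-\omega\alpha+\big((1+\beta)\psi\big)_\xi .$$

**2.** In $U$ we have $\gamma=0$, so (P1) gives $\lambda\mu=Y(1+\beta)\sigma$. It also gives
$$Y\big((1+\beta)\psi\big)_\xi=\lambda(t)\big(E(\beta)\psi\big)_\xi\qquad\text{a.e.},$$
because both derivatives vanish a.e. on $\{\beta=-1\}$. The integral of this term over $\xi$ is zero. By (2.2), the identity (3.3) thus becomes
$$\iint\big[Y(\alpha_t-\omega\alpha)-\kappa_1\alpha\big]\,d\xi\,dt=\kappa_2\int\alpha(T,\xi)\,d\xi. \tag{8.2}$$

**3.** Locally, choose a constant vector $e$ with $e\cdot x_\xi^\perp>0$, and take $X=\phi\,e$. The restriction of $\phi$ to the boundary can be any $\mathcal C^1$ function of $(t,\xi)$ with small support. By mollification, (8.2) extends to Lipschitz restrictions, and hence to every Lipschitz $\alpha$ with small support. Since $\omega$ is locally bounded, this is the weak form of the stated ODE and terminal condition. ∎

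**Remark 8.1.** Let an optimal solution of (OSM) satisfy the assumptions (A1)–(A3) of [7]. Suppose that the parameterization is an embedding for $0<t\le T$, and that $x_\xi$ is bounded. Then $p(t)=\int|x_\xi|\,d\xi$ is continuous, and every $\tau>0$ satisfies (R1).

By Proposition 8.1, for every $a>0$ our adjoint variable coincides with the solution of (1.4), which is continuous by (A3). A violation of (1.5) would then persist on an open set of parameters, contradicting (P1). We thus recover the conclusion of [7, Theorem 6.1].

**Remark 8.2.** The weak equation also supplies end conditions for trajectories which do not survive until time $T$. Suppose that, for $t<T$, the boundary locally consists of two free arcs ($\beta\equiv-1$), meeting at a corner with linearly independent normals ${\bf n}_1,{\bf n}_2$. Assume that each arc has a $\mathcal C^{1,1}$ parameterization (8.1) up to the corner, where its trajectories end at times $t_i(\xi)$.

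On a free arc, the integrand on the left of (8.2) equals $(Y\alpha)_t$. Hence, for every $X$ supported near the corner,
$$\sum_{i=1,2}\int\big(Y\,X\cdot{\bf n}_i\,|x_\xi|\big)\Big|_{t=t_i(\xi)}d\xi=0 .$$
By linear independence, $Y$ vanishes at the endpoint of almost every such trajectory. In other words, cleaning has no marginal value on a front at the moment when another front overruns it.

## 9 Concluding remarks

The maximum principle for moving sets does not depend on a smooth parameterization of the boundary. Along an optimal motion, Theorems 3.1 and 6.1 leave only one possible obstruction: a time at which the perimeter is unbounded or jumps by at least $M$, while no piece of the boundary is uniformly controlled. We have not excluded such times, and we know of no optimal motion that has one.

Two estimates on the scalar function $p(t)$ would narrow the remaining gap. If every slice of an optimal motion has finite perimeter, Theorem 7.1 applies on an open dense set of times. If (R1) always holds, Theorems 3.1 and 6.1 become unconditional.

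The interior ball property conjectured in [7] and the existence of perpendicular trajectories, asked for in [4, Problem 2], also remain open.

## References

[1] W. K. Allard, On the first variation of a varifold. *Ann. of Math.* **95** (1972), 417–491.

[2] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[3] S. Bianchini, A. Bressan and M. T. Chiri, Optimal solutions for a class of set-valued evolution problems. Preprint, 2023, cvgmt.sns.it/paper/6117.

[4] A. Bressan, Results and open questions on the boundary control of moving sets. arXiv:2502.06050.

[5] A. Bressan, M. T. Chiri and N. Salehi, On the optimal control of propagation fronts. *Math. Models Methods Appl. Sci.* **32** (2022), 1109–1140.

[6] A. Bressan, M. T. Chiri and N. Salehi, Optimal control of moving sets. *J. Differential Equations* **361** (2023), 97–137.

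[7] A. Bressan, E. M. Marchini and V. Staicu, Optimally controlled moving sets with geographical constraints. *Milan J. Math.* **93** (2025), 263–329. Numbering refers to arXiv:2502.05968.

[8] F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[9] F. H. Clarke and M. R. de Pinho, Optimal control problems with mixed constraints. *SIAM J. Control Optim.* **48** (2010), 4500–4524.

[10] K. Fan, Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** (1953), 42–47.

[11] F. Maggi, *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge University Press, 2012.
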